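# Optimal-Order Regret of Posterior Sampling-Based Expected Improvement for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected improvement (EI) is a standard rule for choosing queries in Bayesian optimization. Takeno et al. (2025) proved that GP-EIMS, which measures improvement from the maximum of a posterior sample path, has Bayesian cumulative regret $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain. This paper removes both $\gamma_T$ and $\log T$ without changing the algorithm. We prove an $O(\sqrt T)$ bound for Matérn kernels of every smoothness and for all smooth nondegenerate kernels, including the squared exponential kernel. One constant serves all compact subsets of the unit cube. On a fixed finite domain with a nonsingular kernel matrix, we show that the regret is asymptotic to an explicit multiple of $\log^2T$.

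## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to noisy observations and querying the maximizer of an acquisition function. Expected improvement (Mockus et al., 1978) scores an input by its expected excess over a reference value. Under noise, the choice of this value is a main difficulty.

Takeno et al. (2025) studied GP-EIMS, whose reference value is the maximum of one posterior sample path. Their Theorems 4.6 and 4.8 bound its Bayesian cumulative regret (BCR) by $O(\sqrt{T\gamma_T\log(T|\mathcal X|)})$ on finite domains and by $O(\sqrt{T\gamma_T\log T})$ on continuous domains. In dimension $d$, the latter is $O(\sqrt{T\log^{d+2}T})$ for the squared exponential (SE) kernel and $\tilde O(T^{(\nu+d)/(2\nu+d)})$ for Matérn kernels with $\nu>2$.

Sharper bounds have since been found for other algorithms. The best published BCR bounds that we know are due to Zheng (2026), for an upper confidence bound (UCB) method on a cube. They are $O(\sqrt T\log\log T)$ for the SE kernel and $O(\sqrt{T\log T}\log\log T)$ for Matérn kernels with $\nu>2$. The known lower bounds have order $\sqrt T$.

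This paper proves two results for unmodified GP-EIMS.

1. **Finite domains (Theorem 4.3).** The BCR equals $(\frac34\rho\sigma^2+o(1))\log^2T$. Here $\sigma^2$ is the noise variance, and $\rho$ is the prior density at zero of the gap between the two best inputs.
2. **Compact domains (Theorem 4.6).** The BCR is at most $C\sqrt T$. This holds for every Matérn kernel, and for every kernel, stationary or not, with $C^2$ sample paths, positive variance, and a nondegenerate gradient. The constant does not depend on the compact set $\mathcal X\subset[0,1]^d$. The $L^q$ norm of the cumulative regret is also $O(\sqrt T)$ for every $1\le q<2$.

## 2 Preliminary

**Bayesian Optimization:** Let $\mathcal X\subset[0,1]^d$ be nonempty and compact. In round $t$ we query $x_t\in\mathcal X$ and observe $y_t=f(x_t)+\epsilon_t$. We write $x^*$ for a maximizer of $f$ on $\mathcal X$, and set $f^*=f(x^*)$ and $\Delta(x)=f^*-f(x)$.

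**Gaussian Process Model:** Throughout, $f\sim\mathcal{GP}(0,k)$ has continuous sample paths, and $\kappa^2\le k(x,x)\le1$ for some $\kappa>0$. The noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Let $\mathcal D_t$ be the first $t$ query–observation pairs, with $\mathcal D_0=\emptyset$. Let $\mu_t(x)$ and $\sigma_t(x)$ be the posterior mean and standard deviation. The symbols $\mathbb E_t$ and $\Pr_t$ denote conditioning on $\mathcal D_{t-1}$. By Lemma C.2,
$$v_t:=\frac{\kappa\sigma}{\sqrt{\sigma^2+t}}\le\sigma_t(x)\le1. \tag{1}$$

For general compact domains, we replace the information gain with the following condition on the prior. Lemma 4.4 verifies it for the kernels named above.

**Assumption 2.1.** There are $m\in\mathbb N$ and $A,p>0$ with the following property. For each $s\in(0,1]$, the set $\mathcal X$ is covered by a deterministic finite family $\mathcal Q_s$ of nonempty compact subsets, called cells, such that:

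(i) For each $Q\in\mathcal Q_s$, there are a continuous map $\psi:Q\to\mathbb R^m$ and a centered vector $\theta$, jointly Gaussian with $f$, with
$$\mathbb E\max_{x\in Q}|f(x)-\psi(x)^\top\theta|\le s .$$

(ii) The count $N_s(\varepsilon)=|\{Q\in\mathcal Q_s:\min_Q\Delta\le\varepsilon\}|$ satisfies $\mathbb EN_s(\lambda s)\le A\lambda^p$ for all $\lambda\ge1$.

The pair $(f,\theta)$ is taken to be independent of the noise and of the random seeds of the algorithm.

**Performance Measure:** Let $r_t=\Delta(x_t)$, $R_T=\sum_{t=1}^Tr_t$, and $\mathrm{BCR}_T=\mathbb ER_T$. The expectation covers the prior, the noise, and the algorithm.

**GP-based EI algorithm:** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\tau(z)=z\Phi(z)+\phi(z)$. For a reference value $b$, define
$$\mathrm{EI}_t(x;b)=\sigma_{t-1}(x)\,\tau\!\left(\frac{\mu_{t-1}(x)-b}{\sigma_{t-1}(x)}\right),\qquad e_t(b)=\max_{x\in\mathcal X}\mathrm{EI}_t(x;b).$$
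EI is strictly increasing in the mean and in the standard deviation, and strictly decreasing in $b$.

## 3 Literature Review for Regret Analysis

### 3.1 Regret Analysis of GP-EI

Bull (2011) obtained convergence rates for EI without noise. With noise, Wang and de Freitas (2014) bounded the cumulative regret after inflating the posterior variance. Takeno et al. (2025) avoided this inflation by using the sampled reference value of GP-PIMS (Takeno et al., 2024). Wang et al. (2025) proved sublinear bounds for posterior-mean reference values.

We take two tools from this literature. The first turns a lower bound on EI into an upper bound on a standardized gap (Wang and de Freitas, 2014; Takeno et al., 2025). The second is probability matching between the objective and a posterior sample (Russo and Van Roy, 2014; Takeno et al., 2024).

### 3.2 Regret Analysis by Localization

Scarlett (2018) used the shape of the sample path near its maximizer to obtain $O(\sqrt{T\log T})$ regret in one dimension, and proved an $\Omega(\sqrt T)$ lower bound. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained $\tilde O(\sqrt T)$ regret for GP-UCB and Thompson sampling with smooth kernels. These upper bounds hold on events of high prior probability and do not bound the BCR.

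The closest analysis to ours is that of Zheng (2026), who localizes in expectation by bounding the mean number of near-optimal grid cells for smooth kernels on a cube. Assumption 2.1(ii) is a condition of this type. A related count for Brownian motion appears in Grill et al. (2018). We establish the count on arbitrary compact sets and for rough kernels. We then remove the remaining logarithms by an argument specific to EI.

### 3.3 Other Related Works

For finitely many arms, Lai (1987) identified the order $\log^2T$ of the optimal Bayes risk by integrating a gap-dependent regret against the prior. The last step of our finite-domain analysis follows that calculation. Atsidakou et al. (2023) gave finite-time logarithmic Bayes regret bounds for a UCB method. Neither work treats EI.

## 4 GP-EIMS

We recall the algorithm and then state the results. Complete proofs are in the appendices.

### 4.1 Algorithm

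**Algorithm 1 (GP-EIMS; Takeno et al., 2025).** For $t=1,2,\dots$:

1. Draw $g_t\sim p(f\mid\mathcal D_{t-1})$ with fresh randomness, and set $g_t^*=\max_{\mathcal X}g_t$.
2. Choose $x_t\in\arg\max_{x\in\mathcal X}\mathrm{EI}_t(x;g_t^*)$.
3. Observe $y_t$ and update the posterior.

Ties are broken by a fixed measurable rule, so $x_t$ is a function of $(\mathcal D_{t-1},g_t^*)$. Given $\mathcal D_{t-1}$, the paths $f$ and $g_t$ are i.i.d.

### 4.2 Regret Analysis

Define
$$S_t=\sigma_{t-1}(x_t),\qquad \eta_t=\frac{g_t^*-\mu_{t-1}(x_t)}{S_t},\qquad \bar x_t\in\arg\max_{x\in\mathcal X}\mu_{t-1}(x).$$
Both theorems use the fact that raising the reference value can only move the query toward a larger variance.

**Lemma 4.1.** *The following hold in every round.*

*(a) If $\sigma_{t-1}(x)>\sigma_{t-1}(x')$ and $\mathrm{EI}_t(x;b)\ge\mathrm{EI}_t(x';b)$, then $\mathrm{EI}_t(x;b')>\mathrm{EI}_t(x';b')$ for all $b'>b$.*

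*(b) $\Pr(S_t>s)\le2\Pr(S_t>s,\ f^*\le g_t^*)$ for all $s$.*

*(c) $\sigma_{t-1}(\bar x_t)\le S_t$ and $\mathbb E\,e_t(g_t^*)\le\mathbb ES_t$.*

Appendix A.1 contains the proof.

#### 4.2.1 Exact BCR for Finite Input Domain

For finite $\mathcal X$, let $G_t=\mu_{t-1}(\bar x_t)-\mu_{t-1}(x_t)$ be the posterior mean given up in round $t$. Let $Z_t=\max_x|g_t(x)-\mu_{t-1}(x)|/\sigma_{t-1}(x)$.

**Lemma 4.2.** *For $t\le T$,*
$$g_t^*-g_t(\bar x_t)\le2Z_tS_t, \tag{2}$$
$$G_t^2\le S_t^2\bigl(2\log(S_t/v_T)+(Z_t+2)^2\bigr). \tag{3}$$

Inequality (3) is precise enough to give the leading constant of the regret.

**Theorem 4.3.** *Let $2\le|\mathcal X|<\infty$, and let $K=(k(x,x'))_{x,x'\in\mathcal X}$ be positive definite. Define, with a sum over ordered pairs,*
$$\rho=\sum_{x\ne x'}\frac{\Pr\bigl(f(x)=f^*\mid f(x)-f(x')=0\bigr)}{\sqrt{2\pi\operatorname{Var}(f(x)-f(x'))}} .$$
*Then GP-EIMS satisfies*
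$$\lim_{T\to\infty}\frac{\mathrm{BCR}_T}{\log^2T}=\frac34\rho\sigma^2 .$$

Appendix A.2 proves the lemma and the theorem. For fixed $K$ and $\sigma$, the theorem replaces the earlier $\tilde O(\sqrt T)$ bound with the exact growth rate. For comparison, the optimal-risk formula of Lai (1987, Theorem 3) evaluates to $\frac12\rho\sigma^2\log^2T$ in this model. We do not use that result or check its conditions on the prior. The additional $\frac14\rho\sigma^2$ comes from the term $2\log(S_t/v_T)$ in (3).

#### 4.2.2 BCR Upper Bound for Compact Input Domain

We first identify priors that satisfy Assumption 2.1.

**Lemma 4.4.** *Suppose that one of the following holds.*

*(S) The process $f$ has $C^2$ sample paths on $[0,1]^d$, and $\operatorname{Cov}(\nabla f(x))$ is nonsingular for every $x\in[0,1]^d$.*

*(M) The kernel is stationary, with spectral density bounded above and below by positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$ for some $\nu>0$.*

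*Then Assumption 2.1 holds for every nonempty compact $\mathcal X\subset[0,1]^d$, with $m,A,p$ depending only on $k$ and $d$.*

The proof is in Appendix B. Class (S) contains the SE and rational quadratic kernels, and class (M) contains all Matérn kernels.

The next lemma replaces the usual union bound over a discretization. It says that a near-optimal input with a large variance has a large EI. Its failure probability does not grow with $t$.

**Lemma 4.5.** *Under Assumption 2.1, there is $C=C(m,A,p)$ such that the following holds for all $t\ge1$, $v>0$, and $w\ge1$. With probability at least $1-Cw^{-1/90}$,*
$$\mathrm{EI}_t(x;f^*)\ge v/w\qquad\text{for every }x\text{ with }\Delta(x)\le v\le\sigma_{t-1}(x).$$

We use this lemma twice. Applied to $x^*$, it controls $\eta_t$ without a $\log t$ term. Combined with Lemma 4.1(c), it shows that a small value of $\mathbb ES_t$ forces all near-optimal inputs to have small variance, with high probability. These facts yield the recursion
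$$a_n\le C\log^{p+1}(2+a_{n/2}),\qquad\text{where } a_n=n^{-1/2}\sum_{t=n}^{2n-1}\mathbb ES_t .$$
The recursion keeps $a_n$ bounded and leads to our main theorem.

**Theorem 4.6.** *Let Assumption 2.1 hold. For every $q\in[1,2)$ there is $C_q$, depending only on $q,m,A,p,\kappa,\sigma$, such that GP-EIMS satisfies $(\mathbb ER_T^q)^{1/q}\le C_q\sqrt T$ for all $T\ge1$. In particular,*
$$\mathrm{BCR}_T\le C_1\sqrt T,$$
*and $R_T\le C_q\delta^{-1/q}\sqrt T$ with probability at least $1-\delta$. Under (S) or (M), the constants do not depend on $\mathcal X$.*

Appendix A.3 proves Lemma 4.5 and Theorem 4.6.

The order $\sqrt T$ cannot be improved in general. Every algorithm has BCR $\Omega(\sqrt T)$ for the SE kernel on a cube (Scarlett, 2018, for $d=1$; Zheng, 2026, Theorem 5.9). The same is true for Matérn kernels with $\nu>2$ on an interval (Scarlett, 2018).

Since finite sets are compact, Theorem 4.6 also covers grids, with no dependence on $|\mathcal X|$. For these kernels, it answers the questions of Takeno et al. (2025) on near-optimal regret and on high-probability bounds for GP-EIMS.

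## 5 Conclusion

GP-EIMS has BCR $O(\sqrt T)$ for Matérn kernels and smooth nondegenerate kernels, uniformly over compact subsets of the cube. On a fixed finite domain with a nonsingular kernel matrix, its BCR is asymptotic to $\frac34\rho\sigma^2\log^2T$. Neither result needs variance rescaling, a tuning parameter, or knowledge of $T$.

**Limitation and Future Work:** We have not optimized the constants in Theorem 4.6, and they may grow rapidly with $d$. We do not claim Assumption 2.1 for every kernel that meets the Lipschitz condition of Takeno et al. (2025), so their bound remains relevant outside our classes. Our high-probability bound is polynomial in $1/\delta$. Finally, the analysis assumes exact posterior sampling and exact maximization.

## Appendix A. Proofs for GP-EIMS

The positive constants $C$ and $c$ may change between lines, while $c_0,c_1,\dots$ are fixed. Within round $t$, we abbreviate $\mu_{t-1}(x)$, $\sigma_{t-1}(x)$, and $\bar x_t$ to $\mu(x)$, $\sigma(x)$, and $\bar x$. A bare $\sigma$ is always the noise level.

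### A.1 Proof of Lemma 4.1

(a) The function $D(b)=\mathrm{EI}_t(x;b)-\mathrm{EI}_t(x';b)$ has derivative
$$D'(b)=\Phi\!\left(\frac{\mu(x')-b}{\sigma(x')}\right)-\Phi\!\left(\frac{\mu(x)-b}{\sigma(x)}\right).$$
Since $\sigma(x')<\sigma(x)$, this is positive below some $b_0$ and negative above it. Also $D(b)\to0$ as $b\to\infty$. Thus $D$ is strictly increasing on $(-\infty,b_0]$ and positive on $[b_0,\infty)$, which gives (a).

(b) Fix $\mathcal D_{t-1}$. By (a), $S_t$ is a nondecreasing function of $g_t^*$. Hence $\{S_t>s\}=\{g_t^*\in J\}$ for an upward-closed set $J\subset\mathbb R$. Exchangeability gives
$$\Pr\nolimits_t(g_t^*\in J,\ f^*>g_t^*)\le\Pr\nolimits_t(f^*\in J,\ f^*>g_t^*)=\Pr\nolimits_t(g_t^*\in J,\ g_t^*>f^*),$$
and (b) follows.

(c) If $\sigma(\bar x)>S_t$, then $\bar x$ has a larger EI than $x_t$, which is impossible. Next, $\tau(z)\le z_++\phi(0)$ and $g_t^*\ge g_t(\bar x)$ give
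$$e_t(g_t^*)\le(\mu(\bar x)-g_t(\bar x))_++\phi(0)S_t .$$
The first term has conditional mean $\phi(0)\sigma(\bar x)$, and $2\phi(0)<1$. ∎

### A.2 Proofs for Sec. 4.2.1

**Proof of Lemma 4.2.** Let $z$ maximize $g_t$. The choice of $x_t$ gives
$$S_t\tau(-\eta_t)\ge\mathrm{EI}_t(z;g_t^*)\ge\sigma(z)\tau(-Z_t). \tag{4}$$
If $\sigma(z)\le S_t$, then $g_t^*-\mu(\bar x)\le g_t(z)-\mu(z)\le Z_tS_t$. Otherwise, (4) forces $\eta_t\le Z_t$, and $g_t^*-\mu(\bar x)\le\eta_tS_t\le Z_tS_t$. Adding $\mu(\bar x)-g_t(\bar x)\le Z_t\sigma(\bar x)\le Z_tS_t$ proves (2).

For (3), we may assume $G_t>0$, which forces $S_t>\sigma(\bar x)$. We claim that $\mathrm{EI}_t(x_t;\mu(\bar x))\ge v_T\tau(-Z_t)$. If $g_t^*\ge\mu(\bar x)$, this follows from (1) and (4). Otherwise, Lemma 4.1(a) gives
$$\mathrm{EI}_t(x_t;\mu(\bar x))>\mathrm{EI}_t(\bar x;\mu(\bar x))\ge v_T\tau(0),$$
which also implies the claim. Lemma C.1 now yields $S_t\phi(G_t/S_t)\ge v_T\phi(Z_t+2)$, which is (3). ∎

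**Proof of Theorem 4.3.** Constants may depend on $K$ and $\sigma$. Let $T\ge3$ and $\ell=\log T$. Let $n_t(x)$ count the queries of $x$ in the first $t$ rounds. The posterior precision matrix is $P_t=K^{-1}+\sigma^{-2}\operatorname{diag}(n_t)$, and
$$\frac{\sigma^2}{n_t(x)+C}\le\sigma_t^2(x)\le\frac{\sigma^2}{n_t(x)+\sigma^2}. \tag{5}$$
The lower bound follows from $(P_t^{-1})_{xx}\ge1/(P_t)_{xx}$. The upper bound follows by keeping only the observations at $x$. Thus $S_t\le c_1/\sqrt n$ at the $n$-th query of an input, where $c_1=\max\{1,\sigma\}$. A union bound also gives
$$\Pr(Z_t>u\mid f,\mathcal D_{t-1})\le|\mathcal X|e^{-u^2/2}\qquad(u\ge0). \tag{6}$$

*Step 1: near ties.* For $j=2,3$, let $\Gamma_j$ be the smallest value of $\max_Bf-\min_Bf$ over $j$-element sets $B\subset\mathcal X$. Set $\Gamma_3=\infty$ if $|\mathcal X|=2$. Since $K$ is nonsingular, $\Pr(\Gamma_j\le\varepsilon)\le C\varepsilon^{j-1}$.

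For a large constant $c_2$, define the nondecreasing random function
$$\Psi(s)=s\min\{1,\ell s^2/\Gamma_2^2\}+\sqrt\ell\,s\,\mathbb 1\{\Gamma_2\le c_2\sqrt\ell\,s,\ \Gamma_3\le c_2\ell^{3/2}s\}.$$
Then $\mathbb E\Psi(s)\le C\sqrt\ell\,s^2+C\min\{\ell s^2,\ell^{7/2}s^3\}$. Splitting the sum of the minima at $n=\ell^5$ gives
$$\sum_{t\le T}\mathbb E\Psi(S_t)\le|\mathcal X|\sum_{n\le T}\mathbb E\Psi(c_1/\sqrt n)\le C\ell^{3/2}. \tag{7}$$

Given $(\mathcal D_{t-1},g_t)$, the difference $f(\bar x)-f(x_t)$ is Gaussian with mean $G_t$ and standard deviation at most $2S_t$. Hence, when $Z_t=O(\sqrt\ell)$, inequality (3) shows that
$$|f(\bar x)-f(x_t)|\le C\sqrt\ell\,S_t\quad\text{with conditional probability at least }0.9. \tag{8}$$
If $x_t\ne\bar x$, the inequality in (8) implies $\Psi(S_t)\ge cS_t$. By (6) with $u=2\sqrt\ell$ and by (7),
$$\sum_{t\le T}\mathbb E[S_t\mathbb 1\{x_t\ne\bar x_t\}]\le C\ell^{3/2}. \tag{9}$$

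*Step 2: the regret of $\bar x_t$ has lower order.* We show that
$$\sum_{t\le T}\mathbb E\Delta(\bar x_t)\le C\ell^{3/2}. \tag{10}$$
Fix $\mathcal D_{t-1}$ and $x\ne\bar x$. Write the posterior law of $f(x)-f(\bar x)$ as $\mathcal N(-\zeta\omega,\omega^2)$, with $\zeta\ge0$ and $0<\omega\le2$. Put
$$\iota=\mathbb E_t(f(x)-f(\bar x))_+=\omega\tau(-\zeta).$$
By (7) and a sum over $x$, it suffices to prove $\iota\le C\,\mathbb E_t\Psi(S_t)+T^{-2}$. This is immediate if $\zeta>2\sqrt\ell$. We may therefore assume $\bar\zeta:=1+\zeta\le3\sqrt\ell$.

Consider the event
$$\mathcal A=\{g_t(x)-g_t(\bar x)\ge\omega/\bar\zeta,\ \ Z_t\le\zeta+c_3\},\qquad c_3\ge1 .$$
By Lemma C.1, its first condition has probability $1-\Phi(\zeta+1/\bar\zeta)\ge c\phi(\zeta)/\bar\zeta$. Its second condition fails with probability at most
$$2|\mathcal X|(1-\Phi(\zeta+c_3))\le Ce^{-c_3^2/2}\phi(\zeta)/\bar\zeta .$$
For large $c_3$, we get $\Pr_t(\mathcal A)\ge c\phi(\zeta)/\bar\zeta$. Since $\tau(-\zeta)\le2\phi(\zeta)/\bar\zeta^2$,
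$$\iota\le C(\omega/\bar\zeta)\Pr\nolimits_t(\mathcal A). \tag{11}$$
On $\mathcal A$, inequality (2) gives $\omega\le2c_3\bar\zeta^2S_t$. We distinguish two cases.

Suppose first that $\omega\le2c_3\bar\zeta^2\sigma(\bar x)$. With posterior probability at least $1/2$, we have $\Gamma_2\le\bar\zeta\omega\le C\bar\zeta^3\sigma(\bar x)$. Therefore
$$\mathbb E_t\Psi(S_t)\ge\mathbb E_t\Psi(\sigma(\bar x))\ge c\,\sigma(\bar x)\bar\zeta^{-6}\ge c\,\omega\bar\zeta^{-8}\ge c\,\iota .$$

Suppose next that $\omega>2c_3\bar\zeta^2\sigma(\bar x)$. Then $\sigma(x)\ge\omega-\sigma(\bar x)\ge\omega/2$, and $x_t\ne\bar x$ on $\mathcal A$. Fix $g_t\in\mathcal A$. With conditional probability at least $1/2$, the inequality in (8) holds together with
$$|f(x)-f(\bar x)|\le(\zeta+2)\omega\le C\ell^{3/2}S_t .$$
On this event there are two possibilities:

- If $x_t=x$, then $\Psi(S_t)\ge cS_t\ge c\omega$.
- If $x_t\ne x$, then $x,\bar x,x_t$ are distinct. For large enough $c_2$, we get $\Psi(S_t)\ge\sqrt\ell\,S_t\ge c\omega/\bar\zeta$.

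Thus (11) gives $\iota\le C\,\mathbb E_t\Psi(S_t)$, and (10) is proved.

*Step 3: the distribution of gaps.* Let $p_{x,x'}$ be the density of $f(x)-f(x')$. For $u>0$, set
$$\rho(u)=\sum_{x\ne x'}p_{x,x'}(u)\Pr\bigl(f(x)=f^*\mid f(x)-f(x')=u\bigr).$$
Then $\mathbb E\sum_{x'\ne x^*}h(\Delta(x'))=\int_0^\infty h(u)\rho(u)\,du$ for measurable $h\ge0$. The function $\rho(\cdot)$ is bounded and integrable.

Under the conditioning, $(f(x''))_{x''\ne x'}$ is a nondegenerate Gaussian vector with fixed covariance and mean linear in $u$. Hence $\rho(u)\to\rho$ as $u\downarrow0$. For the same reason, the limit is unchanged if the event also requires that $x'$ be second best and that $\|f\|_\infty\le M$, where $M\to\infty$ as $u\downarrow0$.

*Step 4: upper bound.* Fix $\delta\in(0,1/4)$. Pointwise,
$$r_t\le r_t\mathbb 1\{r_t\le(1+\delta)G_t\}+(2/\delta)|r_t-G_t| .$$
Moreover, $\mathbb E|r_t-G_t|\le\mathbb E\Delta(\bar x_t)+2\mathbb E[S_t\mathbb 1\{x_t\ne\bar x_t\}]$. By (9) and (10), the second term contributes $O(\ell^{3/2}/\delta)$ to the BCR.

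For the first term, condition on $f$. Fix $x$ with $u=\Delta(x)>0$, and let $\Lambda=\log(e+Tu^2)$. We count the rounds $t\le T$ with $x_t=x$ and $u\le(1+\delta)G_t$.

- By (6), the expected number with $Z_t>\sqrt{2\Lambda}$ is at most $|\mathcal X|/u^2$.
- The number with $S_t>u$ is at most $c_1^2/u^2$.
- In the remaining rounds, $2\log(S_t/v_T)\le\Lambda+C$. Thus (3) gives $u^2\le(1+\delta)^2S_t^2(3\Lambda+C\sqrt\Lambda)$. By (5), there are at most $1+(1+\delta)^2\sigma^2(3\Lambda+C\sqrt\Lambda)/u^2$ such rounds.

The conditional expected contribution of $x$ is therefore at most
$$u+\min\left\{Tu,\ \frac{3(1+\delta)^2\sigma^2\Lambda+C\sqrt\Lambda}{u}\right\}.$$
We integrate this against $\rho(u)\,du$. The term $u$ and the range $u\le T^{-1/2}$ contribute $O(1)$. The range $u\ge1$ contributes $O(\ell)$. On the remaining range, $\Lambda=\log(Tu^2)+O(1)$ and
$$\int_{T^{-1/2}}^1\rho(u)\frac{\log(Tu^2)}u\,du=\left(\frac\rho4+o(1)\right)\ell^2 .$$
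Hence $\limsup\mathrm{BCR}_T/\ell^2\le\frac34(1+\delta)^2\rho\sigma^2$.

*Step 5: lower bound.* Generate the noise from a separate i.i.d. sequence for each input. Let $\xi_n(x)$ be the sum of the first $n$ terms for $x$. The event
$$\mathcal E=\{|\xi_n(x)|\le\ell^{1/4}\sqrt n\ \text{ for all }x\text{ and all }n\le T\}$$
is independent of $f$. By the law of the iterated logarithm, it has probability $1-o(1)$.

With $\xi=(\xi_{n_t(x)}(x))_x$, we have $\mu_t-f=P_t^{-1}(\sigma^{-2}\xi-K^{-1}f)$. Also $P_t\succeq c\operatorname{diag}(1+n_t)$. On $\mathcal E\cap\{\|f\|_\infty\le\ell^{1/4}\}$, the Cauchy–Schwarz inequality in the $P_t^{-1}$ inner product gives
$$|\mu_t(x)-f(x)|\le C\ell^{1/4}\sigma_t(x)\qquad\text{for all }x\text{ and }t\le T. \tag{12}$$

Condition on an $f$ with $\|f\|_\infty\le\ell^{1/4}$ whose second-best input $x'$ has gap $u\in[T^{-1/2+\delta},T^{-\delta}]$. All estimates below are uniform over such $f$. In this step, set
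$$\Lambda=\log(Tu^2)\in[2\delta\ell,\ell],\qquad n^*=\frac{3(1-\delta)\sigma^2\Lambda}{u^2},\qquad z_0=\sqrt{2(1-\delta)\Lambda}.$$
Note that $n^*\le C\ell T^{1-2\delta}$.

Call a round $t\in(T/2,T]$ *high* if $g_t(x^*)>b_t:=\mu_{t-1}(x^*)+z_0\sigma_{t-1}(x^*)$. Given $f$, the standardized values of $g_t(x^*)$ are i.i.d. standard normal. The number of high rounds is thus binomial with mean at least $u^{-2}e^{\delta\Lambda-o(\ell)}$. It exceeds $n^*$ with probability $1-o(1)$.

Assume that this event and $\mathcal E$ both occur. Suppose, for a contradiction, that at most $n^*$ of the first $T$ queries differ from $x^*$. For large $T$, (5) shows that in every high round
$$\sigma(x^*)\le CT^{-1/2},\qquad\sigma(x')\ge s_0:=\frac{\sigma}{\sqrt{n^*+C}}>\sigma(x^*).$$
Here $u^2/s_0^2=3(1-\delta)\Lambda+o(1)$ and $\sqrt\ell\,\sigma(x^*)/s_0=o(1)$. By (12),
$$\frac{b_t-\mu(x')}{\sigma(x')}\le\frac u{s_0}+C\ell^{1/4}.$$
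Lemma C.1 and the identity $T^{-1/2}=ue^{-\Lambda/2}$ now give
$$\mathrm{EI}_t(x';b_t)\ge u\,e^{-\frac32(1-\delta)\Lambda-o(\ell)},\qquad\mathrm{EI}_t(x^*;b_t)\le Cu\,e^{-(\frac32-\delta)\Lambda}.$$
The first bound exceeds the second for large $T$, because $\delta\Lambda/2\ge\delta^2\ell$. Since $g_t^*>b_t$, Lemma 4.1(a) shows that $x_t\ne x^*$ in every high round. This is the desired contradiction.

Consequently, $\mathbb E[R_T\mid f]\ge(1-o(1))n^*u$. By Step 3,
$$\mathrm{BCR}_T\ge(\rho-o(1))\,3(1-\delta)\sigma^2\int_{T^{-1/2+\delta}}^{T^{-\delta}}\frac{\log(Tu^2)}u\,du .$$
The integral equals $(1-4\delta)\ell^2/4$. Letting $\delta\downarrow0$ here and in Step 4 completes the proof. ∎

### A.3 Proofs for Sec. 4.2.2

In this subsection, constants depend only on $m,A,p,\kappa,\sigma$.

For $Q\in\mathcal Q_s$, let $f^\circ=f-\psi^\top\theta$ on $Q$, and let $\tilde f^\circ=f^\circ-\mathbb E[f^\circ\mid\mathcal D_t]$. Given $\mathcal D_t$, the pair $(f,\theta)$ is Gaussian with the same covariance as if the queries had been fixed in advance. For fixed queries, $f^\circ$ is the sum of $\tilde f^\circ$ and an independent centered process. Jensen's inequality therefore gives
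$$\mathbb E\Bigl[\max_Q|\tilde f^\circ|\,\Big|\,\mathcal D_t\Bigr]\le s,\qquad\operatorname{sd}(f^\circ(x)\mid\mathcal D_t)\le\sqrt{\pi/2}\,s\le2s. \tag{13}$$

**Lemma A.1.** *For $t\ge1$, $s\in(0,1]$, and $u\ge1$,*
$$\Pr\bigl(\exists x:\ \sigma_{t-1}(x)\le s,\ \ f(x)-\mu_{t-1}(x)\ge\max\{us,\Delta(x)\}\bigr)\le Ce^{-u^2/10},$$
*where $C$ depends only on $m,A,p$.*

*Proof.* For $Q\in\mathcal Q_s$, put $Q'=\{x\in Q:\sigma(x)\le s\}$ and discard the empty sets. On $Q'$, the posterior standard deviation of $\psi(x)^\top\theta$ is at most $3s$, by (13). The centered version of this process is thus bounded on $Q'$ by $3s$ times the norm of a standard normal vector of dimension at most $m$. Hence $\mathbb E_t\max_{Q'}|f-\mu|\le4\sqrt m\,s$. Lemma C.3(a) gives
$$\Pr\nolimits_t\Bigl(\max_{Q'}|f-\mu|\ge js\Bigr)\le e^{-(j-4\sqrt m)_+^2/2}. \tag{14}$$

Order the sets $Q'$ by decreasing $\max_{Q'}\mu$. Let $z_i$ maximize $\mu$ on the $i$-th set. These choices depend only on $\mathcal D_{t-1}$.

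For an integer $j\ge\lfloor u\rfloor$, let $E_j$ be the event that some $x$ as in the statement has $f(x)-\mu(x)\in[js,(j+1)s)$. Such an $x$ satisfies $\mu(x)\ge f^*-2(j+1)s$. Put $n=\lceil e^{j^2/8}\rceil$.

Suppose that $E_j$ occurs and that $|f-\mu|<js$ on all sets of rank at most $n$. Then $x$ belongs to a later set. For each $i\le n$, it follows that
$$f(z_i)\ge\mu(z_i)-js\ge\mu(x)-js\ge f^*-5js .$$
Thus $N_s(5js)\ge n$. By (14), Assumption 2.1(ii), and Markov's inequality,
$$\Pr(E_j)\le ne^{-(j-4\sqrt m)_+^2/2}+A(5j)^p/n .$$
Summing over $j\ge\lfloor u\rfloor$ proves the lemma. ∎

**Proof of Lemma 4.5.** By Lemma C.1, $\tau(-z)\ge c_0e^{-z^2}$ for $z\ge0$, where $c_0=e^{-4}\phi(0)$. Enlarging $C$, we may assume $c_0w\ge e^9$. For each integer $j\ge0$ with $2^jv\le1$, apply Lemma A.1 with
$$s_j=\min\{1,2^{j+1}v\},\qquad u_j=\tfrac13\sqrt{\log(c_02^jw)}\ge1 .$$
The exceptional events have total probability at most $C\sum_j(c_02^jw)^{-1/90}\le Cw^{-1/90}$.

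Outside these events, let $\Delta(x)\le v\le\sigma(x)$, and choose $j$ with $2^jv\le\sigma(x)<2^{j+1}v$. Then
$$f(x)-\mu(x)\le\max\{u_js_j,\Delta(x)\}\le2u_j\sigma(x).$$
Hence $f^*-\mu(x)\le3u_j\sigma(x)$, and $\mathrm{EI}_t(x;f^*)\ge2^jv\,c_0e^{-9u_j^2}=v/w$. ∎

The variables $e_t(f^*)$ and $e_t(g_t^*)$ have the same law. Lemma 4.5 therefore has two consequences:
$$\Pr\bigl(e_t(g_t^*)<v/w\bigr)\le Cw^{-1/90}\qquad(0<v\le v_t), \tag{15}$$
$$\Pr\bigl(\exists x:\ \Delta(x)\le v\le\sigma_{t-1}(x)\bigr)\le Cw^{-1/90}+\frac wv\,\mathbb ES_t\qquad(v>0). \tag{16}$$
For (15), take $x=x^*$ and use (1). For (16), apply Markov's inequality to $e_t(f^*)$ and use Lemma 4.1(c).

The next lemma adapts the elliptical potential argument (see Abbasi-Yadkori et al., 2011) to one cell, starting from the posterior at an intermediate time.

**Lemma A.2.** *Let $s\in(0,1]$, $v\ge s$, $t_0\ge0$, and $n\ge1$. Let $L\ge\max\{1,m\log(1+9nv^2/\sigma^2)\}$, $s'=s/(10\sqrt L)$, and $Q\in\mathcal Q_{s'}$. Among any $n$ rounds after $t_0$, at most $(1+8\sigma^2)L/s^2$ satisfy*
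$$x_t\in Q,\qquad\sigma_{t_0}(x_t)\le v,\qquad S_t>s .$$

*Proof.* Variances depend only on the queries, so we treat the queries as fixed. Let $t_1<\dots<t_J$ be the rounds in question. We may assume $J\ge L$.

Let $\Sigma=\operatorname{Cov}(\theta\mid\mathcal D_{t_0})$ and $\varphi_i=\Sigma^{1/2}\psi(x_{t_i})$. By (13), $\|\varphi_i\|\le v+2s'\le3v$. Set
$$V_i=\sigma^2I+\sum_{j<i}\varphi_j\varphi_j^\top,\qquad\delta_i=\varphi_i^\top V_i^{-1}\varphi_i .$$
Then $\prod_{i\le J}(1+\delta_i)=\det(V_{J+1}/\sigma^2)\le e^L$. Hence some $i$ has $\delta_i\le e^{L/J}-1\le2L/J$.

For this $i$ and for $j<i$, put $\alpha_j=\varphi_j^\top V_i^{-1}\varphi_i$. Since $\varphi_i-\sum_j\alpha_j\varphi_j=\sigma^2V_i^{-1}\varphi_i$, expanding the squares gives
$$\Bigl\|\varphi_i-\sum_j\alpha_j\varphi_j\Bigr\|^2+\sigma^2\|\alpha\|_2^2=\sigma^2\delta_i .$$
In particular, $\|\alpha\|_1\le\sqrt{J\delta_i}\le\sqrt{2L}$.

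The value $S_{t_i}$ is at most the standard deviation of $f(x_{t_i})-\sum_j\alpha_jy_{t_j}$ given $\mathcal D_{t_0}$. Separating the terms that involve $f^\circ$ and using (13), we obtain
$$s<S_{t_i}\le\sigma\sqrt{\delta_i}+2s'(1+\sqrt{2L})\le\sigma\sqrt{2L/J}+s/2 .$$
Thus $J\le8\sigma^2L/s^2$. ∎

**Proof of Theorem 4.6.** For $n\in\{1,2,4,\dots\}$, let $I_n=\{n,\dots,2n-1\}$ and
$$F_n(\lambda)=\frac1n\sum_{t\in I_n}\Pr(\sqrt n\,S_t>\lambda),\qquad a_n=\int_0^\infty F_n(\lambda)\,d\lambda=\frac1{\sqrt n}\sum_{t\in I_n}\mathbb ES_t .$$

*Step 1: one variance scale in one block.* Let $n\ge2$ and $B=2+a_{n/2}$. By averaging, there is a deterministic $t_0$ with $t_0+1\in I_{n/2}$ and $\mathbb ES_{t_0+1}\le2B/\sqrt n$.

Fix $\lambda\ge2$, and put $s=\lambda/\sqrt n$ and $w=\lambda^{180}$. For $t\in I_n$, define
$$E_t=\{s<S_t\le2s,\ f^*\le g_t^*\}.$$
This event is empty if $s>1$, so assume $s\le1$.

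Each of the following two events has probability at most $C\lambda^{-2}$:
$$e_t(g_t^*)<v_{2n}/w,\qquad\qquad f(x_t)<\mu(x_t)-2\sqrt{\log\lambda}\,S_t .$$
The first bound is (15). The second holds because $x_t$ and $f$ are independent given $\mathcal D_{t-1}$.

Suppose that $E_t$ occurs and neither of these events does. If $\eta_t\ge0$, then
$$v_{2n}/w\le S_t\tau(-\eta_t)\le2s\,\phi(\eta_t).$$
Since $v_{2n}\ge c/\sqrt n$, we conclude that $\eta_t\le C\sqrt{\log\lambda}$, whatever its sign. Hence, for a constant $c_4\ge1$,
$$\Delta(x_t)\le g_t^*-f(x_t)\le\varepsilon:=c_4s\sqrt{\log\lambda}.$$

Set $v=c_4B\lambda^{182}/\sqrt n$, so that $v\ge\max\{s,\varepsilon\}$. Apply (16) in round $t_0+1$. Outside a third event of probability at most $C\lambda^{-2}$, every $x$ with $\Delta(x)\le v$ has $\sigma_{t_0}(x)<v$. Thus
$$\Pr(E_t)\le C\lambda^{-2}+\Pr\bigl(\Delta(x_t)\le\varepsilon,\ \sigma_{t_0}(x_t)\le v,\ S_t>s\bigr).$$

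Since $nv^2=c_4^2B^2\lambda^{364}$, Lemma A.2 applies with $L=C\log(B\lambda)\ge\log\lambda$. Only $N_{s'}(\varepsilon)$ cells contain an input with gap at most $\varepsilon$, and
$$\mathbb EN_{s'}(\varepsilon)\le A\bigl(10c_4\sqrt{L\log\lambda}\bigr)^p\le CL^p .$$
Summing the bound of Lemma A.2 over these cells and using $ns^2=\lambda^2$, we get
$$\frac1n\sum_{t\in I_n}\Pr(E_t)\le C\lambda^{-2}\log^{p+1}(B\lambda). \tag{17}$$

*Step 2: the recursion.* Sum (17) over $\lambda,2\lambda,4\lambda,\dots$ and apply Lemma 4.1(b). This gives
$$F_n(\lambda)\le C\lambda^{-2}\log^{p+1}(B\lambda)\qquad(\lambda\ge2). \tag{18}$$
Integrating, and using $F_n\le1$ on $[0,2]$, we obtain $a_n\le c_5\log^{p+1}(2+a_{n/2})$.

Choose $a_*\ge1$ with $c_5\log^{p+1}(2+a_*)\le a_*$. Since $a_1\le1$, induction gives $a_n\le a_*$ for every block. Hence (18) holds with $B=2+a_*$. It also holds for $n=1$, where its left side is zero.

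*Step 3: moments.* Let $t$ be uniform on $I_n$ and independent of everything else. By (18), every moment of $\sqrt n\,S_t$ of order less than $2$ is bounded uniformly in $n$. Lemma C.1 gives
$$(\eta_t)_+^2\le2\log\frac{S_t}{v_{2n}}+2\left(\log\frac{v_{2n}}{e_t(g_t^*)}\right)_+ .$$
By (18) and (15), both terms on the right have exponential tails, uniformly in $n$. Thus all moments of $(\eta_t)_+$ are bounded. For $q\in[1,2)$, Hölder's inequality yields
$$\frac1n\sum_{t\in I_n}\mathbb E\bigl[(1+(\eta_t)_+)^qS_t^q\bigr]\le C(q)\,n^{-q/2}. \tag{19}$$

*Step 4: the regret.* For each fixed $t$,
$$0\le r_t\le(f^*-\mu(\bar x))_++(\mu(\bar x)-\mu(x_t))+|\mu(x_t)-f(x_t)| .$$
The first term has the law of $(g_t^*-\mu(\bar x))_+$, which is at most $(\eta_t)_+S_t$. The second term is at most $(\eta_t)_+S_t+|\mu(\bar x)-g_t(\bar x)|$. By Lemma 4.1(c), the two Gaussian errors in absolute values have $q$-th moments at most $\mathbb ES_t^q$. Hence (19) gives
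$$\mathbb E\Bigl(\sum_{t\in I_n}r_t\Bigr)^q\le n^{q-1}\sum_{t\in I_n}\mathbb Er_t^q\le C(q)\,n^{q/2}.$$
Minkowski's inequality over the blocks with $n\le T$ gives $(\mathbb ER_T^q)^{1/q}\le C_q\sqrt T$. Markov's inequality gives the high-probability bound. The last claim of the theorem follows from Lemma 4.4. ∎

## Appendix B. Proof of Lemma 4.4

Constants here depend only on $k$ and $d$. The cells are the nonempty intersections of $\mathcal X$ with the closed cubes of a regular grid, indexed by those cubes.

### B.1 Smooth Kernels

Let $M=1+\max_{[0,1]^d}(\|\nabla f\|+\|\nabla^2f\|_{\rm op})$. By Lemma C.3(a), $M$ has moments of all orders. Use cubes of side $h=1/\lceil C/\sqrt s\rceil$, so that $h^2\asymp s$. Fix a point $z_Q$ in each cell. The first-order Taylor polynomial at $z_Q$ has error at most $Mdh^2/2$ on $Q$. For large $C$, this proves (i) with $m=d+1$.

For (ii), put $a^2=\lambda s+2dh^2$. For an integer $j\ge2$, let $U_{Q,j}$ be the compact set of vectors $u$ with $\|u\|\le j$ for which some witness $x\in Q$ satisfies
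$$u^\top(x'-x)\le j(\|x'-x\|^2+a^2)\qquad\text{for all }x'\in\mathcal X. \tag{20}$$
Suppose that $M\le j$ and that $\Delta(x)\le\lambda s$ for some $x\in Q$. Taylor expansion at $z_Q$ gives, for $x'\in\mathcal X$,
$$\nabla f(z_Q)^\top(x'-x)\le\lambda s+\tfrac j2\bigl(\|x'-z_Q\|^2+dh^2\bigr)\le j(\|x'-x\|^2+a^2).$$
Hence $\nabla f(z_Q)\in U_{Q,j}$.

We bound the total volume of these sets by a shift in the style of Minty (1962). The translates $U_{Q,j}+3jz_Q$ all lie in a ball of radius $Cj$. Suppose that two of them meet, say $u+3jz_Q=u'+3jz_{Q'}$, with witnesses $x$ and $x'$. Adding the two instances of (20) gives
$$3(z_{Q'}-z_Q)^\top(x'-x)\le2\|x'-x\|^2+2a^2 .$$
The vectors $z_{Q'}-z_Q$ and $x'-x$ differ by at most $2a$. Thus $D=\|x'-x\|$ satisfies $D^2\le6aD+2a^2$, and so $D\le7a$. Each point therefore lies in at most $C(a/h)^d\le C\lambda^{d/2}$ translates. It follows that
$$\sum_Q\operatorname{vol}(U_{Q,j})\le Cj^d\lambda^{d/2}. \tag{21}$$

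By compactness, the eigenvalues of $\operatorname{Cov}(\nabla f(z))$ are bounded above and away from zero on the cube. The density of $\nabla f(z)$ at $u$ is thus at most $Ce^{-\|u\|^2/C}$.

Given $\nabla f(z)=u$, the process has the law of $f+b_z^\top(u-\nabla f(z))$, where
$$b_z(x)=\operatorname{Cov}(\nabla f(z))^{-1}\,\mathbb E[f(x)\nabla f(z)].$$
The first two derivatives of $b_z$ are bounded uniformly in $z$, since $\mathbb EM^2<\infty$. Hence $\mathbb E[M^{d+2}\mid\nabla f(z)=u]\le C(1+\|u\|)^{d+2}$. Markov's inequality and the density bound give, for every Borel set $U$,
$$\Pr(\nabla f(z)\in U,\ M\ge j-1)\le Cj^{-d-2}\operatorname{vol}(U).$$
Splitting according to $M\in[j-1,j)$ and using (21), we conclude that
$$\mathbb EN_s(\lambda s)\le C\lambda^{d/2}\sum_{j\ge2}j^{-2}\le C\lambda^{d/2}. \qquad∎$$

### B.2 Matérn Kernels

Call a cell *level $j$* if its cube $z+h[0,1]^d$ is dyadic with side $h=2^{-j}$.

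*Condition (i).* The process $F(u)=h^{-\nu}f(z+hu)$ has spectral density at most $C\|\omega\|^{-2\nu-d}$. Split its spectral representation at $\|\omega\|=1$. Let $H$ be $F$ minus the Taylor polynomial of degree $\lfloor\nu\rfloor$ at $0$ of the low-frequency part. Then $\mathbb EH(0)^2\le C$.

With $\alpha=\min\{\nu,1\}$, we have for $u,u'\in[0,1]^d$
$$\mathbb E|H(u)-H(u')|^2\le C\|u-u'\|^2\!\int_{\|\omega\|\le1}\!\|\omega\|^{2\lfloor\nu\rfloor+2-2\nu-d}d\omega+C\|u-u'\|^\alpha\!\int_{\|\omega\|>1}\!\|\omega\|^{\alpha-2\nu-d}d\omega .$$
Both integrals are finite, so Lemma C.3(b) gives $\mathbb E\max|H|\le C$.

On a level-$j$ cell, $f$ is thus a Gaussian polynomial of degree at most $\lfloor\nu\rfloor$, up to an expected uniform error $c_62^{-j\nu}$ with $c_6\ge1$. For $\mathcal Q_s$, take the least level $j\ge0$ with $c_62^{-j\nu}\le s$. Then (i) holds and $2^{-j\nu}\asymp s$.

*Condition (ii).* Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1,2)^d$. For a level-$j$ cell $Q$, let $b_Q(x)=\chi((x-z)/h)$. Its squared norm in the reproducing kernel Hilbert space of $k$ is at most
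$$C\int(1+\|\omega\|^2)^{\nu+d/2}h^{2d}|\hat\chi(h\omega)|^2d\omega\le Ch^{-2\nu}.$$
Choose $\beta_j=c_72^{-j\nu}$ with $c_7$ so small that $\beta_jb_Q$ has norm at most one. Then $k-\beta_j^2b_Q\otimes b_Q$ is positive semidefinite. In law, we may therefore write $f=f'+\beta_jYb_Q$, where $Y\sim\mathcal N(0,1)$ is independent of the GP $f'$.

Define, with sums over the level-$j$ cells,
$$u_j(\lambda)=\sum_Q\Pr\Bigl(\min_Q\Delta\le\lambda\beta_j\Bigr),\qquad\bar u_j=\max_{0\le i\le j}u_i(1)<\infty .$$
We first show that
$$u_j(\lambda)\le2^d\lambda^{d/\nu}\,\bar u_j\qquad(\lambda\ge1). \tag{22}$$
Let $i=\lceil\nu^{-1}\log_2\lambda\rceil$. If $i\le j$, then $\lambda\beta_j\le\beta_{j-i}$, and passing to ancestor cubes gives $u_j(\lambda)\le2^{id}u_{j-i}(1)$. If $i>j$, then $u_j(\lambda)\le2^{id}$, while $u_0(1)=1$. Both cases give (22).

It remains to bound $\bar u_j$. Fix $Q$, and let $G(y)$ be the value of $\min_Q\Delta$ for the function $f'+\beta_jyb_Q$. Since $b_Q=1$ on $Q$,
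$$G(y)=\max_{\mathcal X}\bigl(f'-\beta_jy(1-b_Q)\bigr)-\max_Qf' .$$
This function is nonincreasing and $\beta_j$-Lipschitz. We use three consequences.

- If $G(Y)\le\beta_j$, then $G(0)\le(1+|Y|)\beta_j$.
- Restricting to $Y\ge0$ gives $\Pr(G(0)\le\lambda\beta_j)\le2\Pr(G(Y)\le\lambda\beta_j)$.
- Let $y_0\ge1$. If $G(0)\le y_0\beta_j$ and $Y>y_0$, then $\max_Qf>\max_{\mathcal X}f'$. Every maximizer of $f$ on $\mathcal X$ then lies in $\{b_Q>0\}$.

For a given $f$, the last conclusion holds for at most $3^d$ cells. By independence,
$$\sum_Q\Pr(G(0)\le y_0\beta_j)\le\frac{3^d}{1-\Phi(y_0)} .$$
Now split according to whether $1+|Y|\le y_0$, and condition on $Y$ in the other case. The first two facts and (22) give
$$u_j(1)\le\frac{3^d}{1-\Phi(y_0)}+2^{d+1}\bar u_j\,\mathbb E\bigl[(1+|Y|)^{d/\nu}\mathbb 1\{1+|Y|>y_0\}\bigr].$$
Choose $y_0$, depending only on $d$ and $\nu$, so that the coefficient of $\bar u_j$ is at most $1/2$. Taking the maximum over levels up to $j$ gives $\bar u_j\le2\cdot3^d/(1-\Phi(y_0))$.

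At the level chosen for $\mathcal Q_s$, we have $\beta_j\asymp s$. Thus (22) proves (ii) with $p=d/\nu$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1.** *The function $\tau$ is increasing, and $\tau(z)\le z_++\phi(0)$. For $z\ge0$,*
$$\phi(z+2)\le\tau(-z)\le\frac{\phi(z)}{1+z^2},\qquad1-\Phi(z)\asymp\frac{\phi(z)}{1+z}.$$

*Proof.* For a standard normal $Y$, we have $\tau(z)=\mathbb E(Y+z)_+$. This gives the first two claims. It also gives $\tau(-z)\ge\Pr(z+1\le Y\le z+2)\ge\phi(z+2)$. The rest follows from the Mills inequalities $z\phi(z)/(1+z^2)\le1-\Phi(z)\le\phi(z)/z$ and continuity at zero. ∎

**Lemma C.2.** *If $k(x,x)\le1$ on $\mathcal X$, then $\sigma_t^2(x)\ge k(x,x)\,\sigma^2/(\sigma^2+t)$.*

*Proof.* Write $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$. Then $\sigma_t^2(x)=\langle\varphi(x),V^{-1}\varphi(x)\rangle$, where
$$V=I+\sigma^{-2}\sum_{i\le t}\varphi(x_i)\otimes\varphi(x_i)\preceq(1+t/\sigma^2)I. \qquad∎$$

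**Lemma C.3** (Adler and Taylor, 2007, Theorems 2.1.1 and 1.3.3). *Let $H$ be a centered GP with continuous paths on a compact index set.*

*(a) (Borell–TIS) If $\operatorname{Var}H(x)\le s^2$ for all $x$, then $\mathbb E\max|H|<\infty$, and $\Pr(\max|H|\ge\mathbb E\max|H|+us)\le e^{-u^2/2}$ for $u\ge0$.*

*(b) (Consequence of Dudley's bound) Suppose that the index set is $[0,1]^d$, that $\mathbb EH(0)^2\le b$, and that $\mathbb E|H(u)-H(u')|^2\le b\|u-u'\|^\alpha$ for some $\alpha>0$. Then $\mathbb E\max|H|\le C(b,\alpha,d)$.*
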